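# The Minimax Regret of Model-Free Dose Allocation with Safety Constraints Is $n^{3/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose-finding trial loses efficacy below the maximum tolerated dose (MTD) and causes excess toxicity above it. We determine how much of each loss is unavoidable when the only assumption is that efficacy and toxicity are nondecreasing in dose. With $n$ patients and $K\ge n^{1/5}$ doses, the minimax total loss is of order $\min\{n,\,n^{3/5}+\sqrt{n\log K}\}$. On fine dose grids we find the whole trade-off: limiting excess toxicity to $v$ costs order $n^3/v^4+n\log K/v$ in efficacy. Both rates are attained, with no extra logarithmic factor, by a design called Paced-by-Efficacy Dose Allocation (PEDAL). Every design that learns from toxicity alone loses order $n^{2/3}$ or more once $K\ge n^{1/3}$. Efficacy data are therefore necessary even when the MTD is known to be optimal. An extension also minimizes the number of patients dosed beyond the start of an efficacy plateau. For combinations of any fixed number of drugs, we obtain the minimax rate up to a logarithmic factor.

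## 1 Introduction

An adaptive dose-finding trial treats patients while learning which dose they should have received. Classical designs, such as 3+3 (Storer, 1989) and the continual reassessment method (CRM; O'Quigley et al., 1990), use toxicity outcomes only. Their rationale is that efficacy increases with dose, so the best safe dose is the MTD.

Shen et al. (2020) made cumulative efficacy under a safety constraint the explicit objective. Their SEEDA and SEEDA-Plateau guarantees require a correct one-parameter toxicity model, and they deteriorate as a dose approaches the toxicity threshold. Chen et al. (2022) removed the model and charged each patient's lost efficacy or excess toxicity. Their bound is $O(\sqrt{nK\log n})$, but it ignores the order of the doses. This leaves open what can be achieved under the assumption on which the classical designs rest, that both curves are monotone.

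**Table 1.** Guarantees for one drug, with $K\ge n^{1/3}$ polynomial in $n$.

| Design | Assumption | Guarantee |
|---|---|---|
| SEEDA (Shen et al., 2020) | parametric toxicity | gap-dependent $O(\log n)$ regret |
| Doubly optimistic (Chen et al., 2022) | none | total loss $O(\sqrt{nK\log n})$ |
| Any toxicity-only design (Theorem 4) | monotone | worst-case total loss $\Omega(n^{2/3})$ |
| PEDAL (Theorem 3) | monotone | worst-case total loss $\Theta(n^{3/5})$, optimal |

In this paper we answer the question. The exponent has a short explanation. Suppose the unsafe doses exceed the threshold by $\Gamma$, so that testing one dose takes about $\Gamma^{-2}$ patients. Bisection may spend a whole test on a useless dose. A design can instead move downward, giving up efficacy $h$ at each move. It pays $1/(h\Gamma)$ in toxicity on the way down, and $h/\Gamma^2$ in efficacy when it passes the MTD. Not searching costs $n\Gamma$. These three costs meet at $h=n^{-1/5}$ and $\Gamma=n^{-2/5}$, where each equals $n^{3/5}$.

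We prove that no design improves on this calculation. We also show how to realize it when the efficacy curve is unknown and may jump, and when individual tests err with constant probability. All proofs are in the supplementary material.

## 2 Model and problem formulation

### 2.1 The dose-finding model

There are $K\ge2$ doses and a known threshold $\theta\in(0,1)$. Patient $t$ receives a dose $I_t$, chosen from past observations and possibly at random. The patient's efficacy and toxicity outcomes $(X_t,Y_t)$ are drawn from a law that depends only on the dose. At dose $k$ they are Bernoulli with means $q_k$ and $p_k$, and may be dependent.

**Assumption 1.** $q_1\le\dots\le q_K$, $\ p_1\le\dots\le p_K$, and $p_1\le\theta$.

This includes every increase-then-plateau efficacy curve. The MTD is $M=\max\{k:p_k\le\theta\}$, and the best safe efficacy is $q^*=q_M$.

We write $L=\log(nK)$ and take $n$ larger than a constant. That constant, the positive constants $c,C$, and those hidden by $\lesssim$ and $\asymp$ depend only on $\theta$ and the number of drugs. Suprema range over all instances satisfying Assumption 1.

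### 2.2 Problem formulation

We measure the objectives of the trial as follows.

- **Effective treatment.** The lost efficacy is $R(n)=\mathbb E\sum_{t\le n}(q^*-q_{I_t})_+$.
- **Safe treatment.** The excess toxicity is $V(n)=\mathbb E\sum_{t\le n}(p_{I_t}-\theta)_+$. The expected number of unsafe allocations is $U(n)$.
- **Successful recommendation.** The final dose should have efficacy at least $q^*$ and toxicity at most slightly above $\theta$.

The total loss $R+V$ is the regret of Chen et al. (2022). Overdosing one patient cannot compensate for underdosing another. Upper bounds on $R$ also bound the signed regret of Shen et al. (2020), while our lower bounds concern $R$ itself.

## 3 The PEDAL algorithm

### 3.1 Algorithm description

PEDAL uses noisy binary search as a subroutine. Let $Z$ be either outcome, $X$ or $Y$, with means $\mu_k$.

**Lemma 1** (from Gretta and Price, 2024). *For $a\le b+1$, $z\in\mathbb R$ and $w>0$, there is a procedure $\mathrm{Search}(Z,[a,b],z,w)$ that treats $\lesssim L/w^2$ patients, all at doses in $[a,b]$. It returns $k\in\{a,\dots,b+1\}$ such that, with probability at least $1-n^{-2}$,*
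$$\mu_k\ge z-w\ \text{ if }k\le b,\qquad \mu_{k-1}\le z+w\ \text{ if }k>a.\tag{1}$$

The design keeps a ceiling $u$ and never doses above it. The procedure $\mathrm{Locate}(\ell,H)$ looks for the dose at which efficacy reaches $\ell$. Let $i_0\ge0$ be the least integer with $2^{i_0}H\ge1$. Starting from $a=1$, it sets
$$a\leftarrow\mathrm{Search}(X,[a,u],\ell-2\omega,\omega)\qquad\text{for }\omega=2^{i_0}H,\dots,2H,H,$$
and returns $a$.

**Algorithm 1: PEDAL**

*Input:* a stride $h>0$ and a tolerance $\varepsilon=2^{-J}\ge1/n$. Set $u=K$.

1. For $j=1,\dots,J$, run a *phase* with $\alpha=2^{-j}$ and $H=\max\{h,\alpha L\}$:
   - If $\mathrm{Search}(Y,[u,u],\theta+\alpha/2,\alpha/4)$ returns $u+1$, end the phase.
   - Otherwise run $\mathrm{Attempt}(\ell)$ for $\ell=1-H,1-2H,\dots$ until one succeeds. Set $u$ to its output.
2. Give dose $u$ to all remaining patients.

Stop when $n$ patients have been treated, and recommend $u$.

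An attempt guesses a bracket $[a,b]$ and shrinks it on the efficacy scale. It rechecks the toxicity of both ends at every step. Put
$$\gamma=\frac\alpha8,\quad \tau=\theta+\gamma,\quad e_s=\frac{\gamma}{2s(s+1)},\quad \Delta_s=\frac{\gamma s}{s+1},\quad n_s=\Big\lceil\frac{\log(6\cdot4^s)}{2e_s^2}\Big\rceil .$$

**Algorithm 2: $\mathrm{Attempt}(\ell)$**

1. Draw $G=8/\xi$ with $\xi$ uniform on $(0,1)$. Set $a=\mathrm{Locate}(\ell,H)$. If $a=u+1$, fail.
2. Set $b=\mathrm{Search}(X,[a+1,u],\ell+GH,H)$, $\ z^-=\ell-3H$ and $z^+=\ell+(G+1)H$.
3. For $s=1,2,\dots$, perform the following *step*, with $w=z^+-z^-$ and $z=(z^-+z^+)/2$.
   - **(a)** Estimate $p_a$, and $p_b$ if $b\le u$, from $n_s$ new patients each. Fail if $\hat p_a>\tau+\Delta_s-e_s$, or if $b\le u$ and $\hat p_b<\tau-\Delta_s+e_s$.
   - **(b)** If $w\le H/L$, set $k=\mathrm{Search}(Y,[a,u],\theta+\alpha/2,\alpha/4)$ and end the attempt. It fails if $k=a$, and otherwise succeeds with output $k-1$.
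   - **(c)** Set $f=\mathrm{Search}(X,[a+1,b-1],z,w/4)$. If $f<b$, estimate $p_f$ from $n_s$ new patients. If $f<b$ and $\hat p_f\le\tau$, set $(a,z^-)=(f,z-w/4)$. Otherwise set $(b,z^+)=(f,z+w/4)$.

Two features remove logarithmic factors. The tests in (a) become more lenient with $s$, so an attempt that fails is likely to fail early. The heavy tail of $G$ lets the design recover quickly after moving too far down.

### 3.2 Performance analysis

#### 3.2.1 Cumulative efficacy and toxicity

The next two lemmas concern the *idealized run*, in which any answer violating (1) is replaced by a correct one. Section A shows that this changes each loss by at most one. We begin with the guarantees of Locate.

**Lemma 2.** *The output $a$ of $\mathrm{Locate}(\ell,H)$ satisfies $q_a\ge\ell-3H$ if $a\le u$, and $q_{a-1}<\ell$ if $a>1$. The search at scale $\omega$ treats $\lesssim L/\omega^2$ patients, all at doses of efficacy at least $\ell-6\omega$. It treats none if $\omega\ge1$.*

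The main step is to bound the cost of one phase.

**Lemma 3.** *A phase that starts with $u\ge M$ ends with $u\ge M$ and $p_u\le\theta+\alpha$. In expectation it treats $\lesssim(1/h+L)/\alpha^2$ patients and loses $\lesssim h/\alpha^2+L/\alpha$ in efficacy.*

Summing over phases gives the upper bound.

**Theorem 1.** *PEDAL satisfies*
$$R(n)\lesssim\frac h{\varepsilon^2}+\frac L\varepsilon,\qquad V(n)\lesssim\frac{1/h+L}{\varepsilon}+n\varepsilon .$$
*If every unsafe dose has toxicity at least $\theta+\Gamma$, where $\varepsilon<\Gamma\le1$, then*
$$R(n)\lesssim\frac h{\Gamma^2}+\frac L\Gamma,\qquad U(n)\lesssim\frac{1/h+L}{\Gamma^2}.$$

For fixed $h$ and $\Gamma$, the regret is thus logarithmic in both $n$ and $K$, without a toxicity model.

#### 3.2.2 Safety constraint violation

Shen et al. (2020) require the observed toxicity rate of the trial to be at most $\theta$ with high probability. This constraint can be added.

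**Corollary 1.** *Suppose $p_1\le\theta-\lambda$ for a known $\lambda>0$. For $\delta\in(0,1)$, let $\beta=1+\log(n/\delta)/(8\lambda)$. Whenever $\sum_{i<t}(Y_i-\theta)>-\beta$, give patient $t$ dose 1 and hide the outcome from PEDAL. Then*
$$\mathbb P\Big[\frac1n\sum_{t\le n}Y_t>\theta\Big]\le\delta+e^{-2n\lambda^2}.$$
*The bounds on $V$ and $U$ are unchanged. The bound on $R$ grows by at most $1+(V(n)+\sqrt n+\beta)/\lambda$.*

#### 3.2.3 Recommendation accuracy

**Corollary 2.** *With probability at least $1-1/n-C(1/h+L)/(n\varepsilon^2)$, the dose recommended by PEDAL has efficacy at least $q^*$ and toxicity at most $\theta+\varepsilon$.*

#### 3.2.4 Minimax optimality

We next show that every design faces the exchange that the stride $h$ controls.

**Theorem 2.** *Let $m\le K/2$ and $B$ be positive integers with $Bm\le n/4$, and let $0<\Gamma\le c/\sqrt B$. For every design there is an instance, with all unsafe doses at toxicity $\theta+\Gamma$, on which*
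$$U(n)\gtrsim Bm\qquad\text{or}\qquad R(n)\gtrsim B/m .$$

Take $B\asymp\Gamma^{-2}$. Reducing the lost efficacy to $\Gamma^{-2}/m$ then requires overdosing order $m\Gamma^{-2}$ patients. Theorem 1 with $h=1/m$ matches this for $L\le m\le1/(\Gamma L)$. Our main result combines these bounds with the cost of searching among $K$ doses.

**Theorem 3.** *(a) If $K\ge n^{1/5}$, then*
$$\inf_{\text{designs}}\ \sup\,\big[R(n)+V(n)\big]\asymp\min\big\{n,\ n^{3/5}+\sqrt{n\log K}\big\}.$$
*If $K<n^{1/5}$, the left side lies between $c\sqrt{nK}$ and $C\sqrt{nK\log n}$.*

*(b) If $K\ge n^2$ and $C\sqrt{nL}\le v\le cn$, then*
$$\inf_{\text{designs with }\sup V(n)\le v}\ \sup R(n)\ \asymp\ \frac{n^3}{v^4}+\frac{n\log K}{v}.$$

Call a design *toxicity-only* if its allocations do not use the efficacy outcomes. This class contains 3+3, CRM and noisy bisection on toxicity.

**Theorem 4.** *Every toxicity-only design has $\sup[R(n)+V(n)]\gtrsim\min\{\sqrt{nK},\,n^{2/3}\}$.*

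The efficacy curve places no restriction on where the MTD lies. Observing efficacy still improves the exponent, because it tells the design what a downward move may cost.

## 4 Extension to the start of the efficacy plateau

Let $N=\min\{k:q_k=q_K\}$ be the start of the plateau. Doses above $N$ bring no further benefit, so we also want $W(n)=\mathbb E\,\#\{t\le n:I_t>N\}$ to be small. A slow descent from the top might seem to conflict with this aim. In fact one design is optimal for both $V$ and $W$.

Fix an efficacy budget $r$ with $\sqrt{nL}\le r\le n/L^2$. Put $\eta=r/n$ and $\rho=r^2/(nL)\ge1$. Let $\varepsilon$ be the smallest power of two that is at least $(nr)^{-1/4}$. Let $\varepsilon_0$ be the largest power of two that is at most $\min\{1,\rho\varepsilon\}$.

**Algorithm 3: PEDAL-Plateau**

1. Run the phases with $\alpha\ge\varepsilon_0$, using $h=r\varepsilon_0^2$.
2. Estimate $q_u$ by $\hat q$ from $\lceil L/\eta^2\rceil$ patients. Set $u\leftarrow\min\{u,\mathrm{Locate}(\hat q-\eta,\eta)\}$.
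3. Run the phases with $\varepsilon\le\alpha<\varepsilon_0$, using $h=r\varepsilon^2$. Then stay at $u$.

**Theorem 5.** *PEDAL-Plateau satisfies*
$$R(n)\lesssim r,\qquad V(n)\lesssim(n^3/r)^{1/4},\qquad W(n)\lesssim n^2L/r^2 .$$
*If $K\ge n^2$, every design with $\sup R(n)\le r$ has $\sup V(n)\gtrsim(n^3/r)^{1/4}$ and $\sup W(n)\gtrsim n^2L/r^2$.*

## 5 Extension to drug combinations

With $d$ drugs, the doses form the grid $\{0,\dots,K-1\}^d$. Assumption 1 now says that $p$ and $q$ are nondecreasing in each coordinate and that the lowest combination is safe. We define $R,V,U$ as before, with $q^*$ the best safe efficacy.

**Theorem 6.** *For fixed $d\ge2$, let*
$$\Phi=\min\Big\{n,\ \sqrt{nK^d},\ n^{\frac{d+1}{2d+1}}K^{\frac{d(d-1)}{2d+1}}\Big\}.$$
*Then $\Phi\lesssim\inf_{\text{designs}}\sup[R(n)+V(n)]\lesssim\Phi\sqrt L$.*

The last term is $n^{3/5}K^{2/5}$ for two drugs and $n^{4/7}K^{6/7}$ for three. It improves on the unstructured rate $\sqrt{nK^d}$ once $K^d>n^{1/3}$.

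## 6 Related works

The closest works are Shen et al. (2020), who supply the problem, and Chen et al. (2022), who supply the loss. The doubly optimistic rule of the latter gives our upper bound for small $K$ and the second stage of our combination design.

Azriel et al. (2011) proved a qualitative conflict between treatment and consistent MTD estimation. Garivier et al. (2017), Cheshire et al. (2020) and Aziz et al. (2021) treat threshold identification and dose finding with bandit methods. Wang et al. (2022) and Losalka and Scarlett (2023) combine monotonicity with smoothness to explore safely. Chen (2021) finds the exponent $3/4$ when the allocations, rather than the curves, must be monotone. Sinha et al. (2021) established an $n^{2/3}$ barrier for finding the cheapest near-optimal arm. The exchange between $R$ and $W$ in Theorem 5 is of that kind; what the theorem adds is that it can be attained together with the optimal $V$.

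Among our tools, monotone noisy binary search is due to Karp and Kleinberg (2007), and rechecking a bracket goes back to Feige et al. (1994). Karp et al. (2000) study noise-free threshold search with asymmetric costs. Our stopped change of measure is in the spirit of lower bounds for quickest detection (Lai, 1998). To our knowledge, the rates in Theorems 3 and 6 and the resulting separation from toxicity-only designs are new.

## 7 Conclusions

Under monotonicity alone, safe dose allocation has minimax exponent $3/5$. Reaching it requires efficacy outcomes and, on hard instances, many allocations at mildly excessive toxicity. These results describe the limits of the problem. PEDAL starts at the top dose, has large constants and has not been simulated, so it is not a clinical protocol. A factor $\sqrt L$ remains open for $K<n^{1/5}$ and for combinations.

## References

- Aziz, M., Kaufmann, E., and Riviere, M.-K. On multi-armed bandit designs for dose-finding trials. *JMLR*, 2021.
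- Azriel, D., Mandel, M., and Rinott, Y. The treatment versus experimentation dilemma in dose finding studies. *J. Statist. Plann. Inference*, 2011.
- Chen, N. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*, 2021.
- Chen, T., Gangrade, A., and Saligrama, V. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022. arXiv:2204.00706.
- Cheshire, J., Ménard, P., and Carpentier, A. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Garivier, A., Ménard, P., and Rossi, L. Thresholding bandit for dose-ranging: The impact of monotonicity. arXiv:1711.04454, 2017.
- Gretta, L. and Price, E. Sharp noisy binary search with monotonic probabilities. *ICALP*, 2024. arXiv:2311.00840.
- Karp, R. and Kleinberg, R. Noisy binary search and its applications. *SODA*, 2007.
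- Karp, R., Koutsoupias, E., Papadimitriou, C., and Shenker, S. Optimization problems in congestion control. *FOCS*, 2000.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 1998.
- Losalka, A. and Scarlett, J. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*, 2023.
- O'Quigley, J., Pepe, M., and Fisher, L. Continual reassessment method: A practical design for phase 1 clinical trials in cancer. *Biometrics*, 1990.
- Shen, C., Wang, Z., Villar, S. S., and van der Schaar, M. Learning for dose allocation in adaptive clinical trials with safety constraints. *ICML*, 2020. arXiv:2006.05026.
- Sinha, D., Sankararaman, K. A., Kazerouni, A., and Avadhanula, V. Multi-armed bandits with cost subsidy. *AISTATS*, 2021.
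- Storer, B. E. Design and analysis of phase I clinical trials. *Biometrics*, 1989.
- Wang, Z., Wagenmaker, A., and Jamieson, K. Best arm identification with safety constraints. *AISTATS*, 2022.

---

# Supplementary Material

## A Preliminaries

**The idealized run.** Every call to Search that can err treats at least one patient (Section B). At most $n$ such calls begin during the trial, so the true and idealized runs agree with probability at least $1-1/n$. Each of $R,V,U,W$ therefore differs by at most one between them. We let the idealized run continue beyond patient $n$ until its phases finish, which only increases its costs.

**Change of measure.** In all lower bounds, $X_t$ and $Y_t$ are independent given the dose. Suppose two outcome models $\nu,\nu_0$ agree outside a set $D$ of doses. Suppose also that the per-patient divergence $\mathrm{KL}(\nu\|\nu_0)$ is at most $\kappa$ on $D$.

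Let $T$ be the time of the $B$-th allocation in $D$, and let the event $E$ be determined by time $T\wedge n$. The chain rule and data processing give $\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_0(E))\le\kappa B$, where kl is the Bernoulli divergence (Kaufmann et al., 2016, Lemma 1). If $\mathbb P_\nu(E)\ge3/4$, it follows that
$$\mathbb P_0(E)\ge\tfrac12\ \text{ when }\kappa B\le\tfrac18,\qquad\text{and always}\quad\mathbb P_0(E)\ge\tfrac13e^{-2\kappa B}.\tag{2}$$
The first bound is Pinsker's inequality. The second uses $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Perturbing the means $\theta$ or $1/2$ by $\Gamma\le c$ gives $\kappa\le C\Gamma^2$, in either direction.

## B Proofs of Lemmas 1 and 2

Theorem 1.1 of Gretta and Price (2024), with target $1/2$, implies the following. Take $m$ coins with nondecreasing biases $\pi_i$ that cross $1/2$, and let $0<\zeta<1/4$ and $0<\delta<1/2$. An algorithm using at most $C\log(m/\delta)/\zeta^2$ flips finds, with probability at least $1-\delta$, an index $i$ such that $[\pi_i,\pi_{i+1}]$ meets $(1/2-\zeta,1/2+\zeta)$.

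For Lemma 1, return $a$ if $a>b$ or $z\le w$. Otherwise return $b+1$ if $z\ge1-w$. These answers satisfy (1) and need no patients.

In the remaining case $w<1/2$ and $0<z<1$. Flip coin $k\in[a,b]$ by treating a patient at dose $k$ and reporting, with equal probabilities, the outcome or an independent Bernoulli$(1-z)$ variable. The bias is $1/2+(\mu_k-z)/2$. Add artificial coins $a-1$ and $b+1$ with biases 0 and 1. Apply the cited result with $\zeta=w/2$ and $\delta=n^{-2}$, and return $i+1$. If no real coin was flipped, treat one patient at dose $a$ anyway.

For Lemma 2, (1) gives $q_a\ge\ell-3\omega$ after scale $\omega$, unless $a=u+1$. Whenever $a$ increases, (1) also gives $q_{a-1}\le\ell-\omega<\ell$. The first scale is at least 1 and treats nobody. Each later scale $\omega$ uses only doses at or above the output of scale $2\omega$, so their efficacy is at least $\ell-6\omega$. ∎

## C Proof of Lemma 3

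The opening check treats $\lesssim L/\alpha^2$ patients and loses no efficacy. If it ends the phase, then $p_u\le\theta+3\alpha/4$.

If an attempt succeeds, (1) gives $p_{k-1}\le\theta+3\alpha/4$. It also gives $k=u+1$ or $p_k>\theta$, so $k-1\ge M$. It remains to bound the cost of the attempts.

**Invariants.** The width at step $s$ is $w_s=(G+4)H(3/4)^{s-1}$. Let $S$ be the first $s$ with $w_s\le H/L$. Then $2\le S\lesssim\log(GL)$ and $w_S\asymp H/L$.

At the start of every step we have $a<b$, $q_a\ge z^-$, and either $b=a+1$ or $q_{b-1}\le z^+$. This holds initially by Lemma 2 and (1), and both updates in (c) preserve it by (1). Hence
$$q_{b-1}-q_a\le w_s.\tag{3}$$
The dose $a$ never decreases, and a step uses only doses in $[a,u]$.

The estimates of step $s$ use $\lesssim s^5/\alpha^2$ patients. For $s<S$, its search uses $\lesssim L/w_s^2\le H/(\alpha^2w_s)$ patients, because $w_s>H/L$ and $H\ge\alpha L$. For $s=S$, it uses $\lesssim L/\alpha^2\le H/(\alpha^2w_S)$. So the number of patients in step $s$ is
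$$\lesssim(s^5+H/w_s)/\alpha^2\lesssim2^s/\alpha^2.\tag{4}$$
Lines 1 and 2 of the attempt use $\lesssim L/H^2\le\alpha^{-2}$ patients.

**Accurate steps.** Call step $s$ *accurate* if each of its at most three estimates is within $e_s$ of its mean. By Hoeffding's inequality, it is inaccurate with probability at most $4^{-s}$, conditionally on $G$ and the past.

Suppose step $s$ is accurate and passes (a). Then, both before and after any update in (c),
$$p_a\le\tau+\Delta_s,\qquad\text{and}\qquad b=u+1\ \text{ or }\ p_b\ge\tau-\Delta_s .$$
Since $\Delta_s<\gamma$ and $\Delta_{s+1}=\Delta_s+2e_{s+1}$, three facts follow.

- (F1) $b>M$.
- (F2) If $s<S$ and step $s+1$ is accurate, then step $s+1$ passes (a).
- (F3) If $s=S$, the attempt succeeds, because $p_a<\theta+\alpha/4$ excludes $k=a$.

**Number of attempts.** Let $M^\circ=\max\{k\le u:p_k\le\tau\}\ge M$ and $q^\circ=q_{M^\circ}$. Call an attempt *high* if $\ell>q^\circ$, and *low* otherwise. There are at most $1/H$ high attempts.

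The $j$-th low attempt has $q^\circ-jH\le\ell\le q^\circ$. Lemma 2 gives $a\le M^\circ$, so $p_a\le\tau$. Suppose $G>j+1$. Then $b=u+1$ or $q_b\ge\ell+(G-1)H>q^\circ$, and in the latter case $p_b>\tau$. An accurate first step therefore passes (a). By (F2) and (F3), the attempt succeeds if all its steps are accurate, which has conditional probability at least $2/3$.

Its success probability, given the past, is thus at least $\frac12\min\{1,8/(j+1)\}$. Consequently
$$\mathbb P[\text{the }j\text{-th low attempt is made}]\le\prod_{i=7}^{j-1}\Big(1-\frac4{i+1}\Big)\lesssim j^{-4}.\tag{5}$$
The phase ends almost surely, after $\lesssim1/H+1$ attempts in expectation.

**Number of patients.** Suppose an attempt reaches step $s\ge2$ and eventually fails. By (F2) and (F3), it has an inaccurate step of index at least $s-1$. This has probability $\lesssim4^{-s}$. By (4), every attempt satisfies
$$\mathbb E[\text{patients}\cdot\mathbf 1\{\text{failure}\}]\lesssim\alpha^{-2}\sum_{s\ge1}2^s4^{-s}\lesssim\alpha^{-2}.$$

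By (4) again, the one successful attempt treats $\lesssim(S^6+L)/\alpha^2\lesssim(L+\log^6G)/\alpha^2$ patients. Bound its $\log^6G$ by the sum of $\log^6G$ over all attempts made. Each $G$ is drawn afresh and $\mathbb E\log^6G<\infty$, so this sum has expectation $\lesssim1/H+1$. The expected total is $\lesssim(1/H+L)/\alpha^2$, and $H\ge h$.

**Efficacy lost after Locate.** An attempt with $\ell\ge q^*+3H$ loses nothing after Locate. At most three high attempts have a smaller level, and we assign them the index $j=1$. In these attempts, and in the $j$-th low attempt, each patient after Locate loses at most $4jH$.

Line 2 and step 1 therefore cost $\lesssim jH/\alpha^2$. By (4), the steps that immediately follow an inaccurate step cost in expectation
$$\lesssim\sum_s4^{-s}2^s\,jH/\alpha^2\lesssim jH/\alpha^2 .$$

Now consider the steps $s$ that immediately follow an accurate step. By (F1) and (3), each patient in them loses at most $\min\{4jH,w_s\}$. Their estimates cost
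$$\lesssim\alpha^{-2}\sum_ss^5\min\{jH,w_s\}\lesssim jH\alpha^{-2}\log^6G,$$
since $w_s$ drops below $H$ within $C\log G$ steps and decays geometrically. Their searches cost
$$\lesssim\sum_{s<S}\frac L{w_s}+\frac{w_SL}{\alpha^2}\lesssim\frac{L^2}H+\frac H{\alpha^2}\lesssim\frac H{\alpha^2}.$$
Given that it is made, the attempt thus costs $\lesssim jH/\alpha^2$ in expectation. Summing with (5) gives $\lesssim H/\alpha^2$.

**Efficacy lost in Locate.** By Lemma 2, the $j$-th low attempt costs
$$\lesssim\sum_\omega(jH+6\omega)L/\omega^2\lesssim jL/H\le jH/\alpha^2 .$$
These costs again sum to $\lesssim H/\alpha^2$ by (5).

For the high attempts, fix a scale $\omega<1$. Only levels in $(q^\circ,q^\circ+6\omega)$ incur a loss, and there are at most $6\omega/H$ of them. Each patient loses at most $6\omega$. So this scale costs $\lesssim L/H\le1/\alpha$ over all high attempts together. There are $\lesssim L$ such scales, since $H\ge1/n$. Their total is $\lesssim L/\alpha\le H/\alpha^2$.

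The phase therefore loses $\lesssim H/\alpha^2\le h/\alpha^2+L/\alpha$. ∎

## D Proofs of Theorem 1 and Corollaries 1 and 2

**Theorem 1.** Every dose used in a phase has excess toxicity at most $2\alpha$. After the last phase, the efficacy loss is zero and the excess toxicity is at most $\varepsilon$ per patient. Summing the geometric series from Lemma 3 gives the first two bounds.

Under the gap condition, consider the first phase with $\alpha<\Gamma$. It has $\alpha\ge\Gamma/2$ and ends with $u=M$. Every later phase ends at its opening check, so all later patients receive dose $M$. Summing up to that phase gives the other two bounds. ∎

**Corollary 1.** Call a patient *diverted* if the added rule applies, and put $Q_t=\sum_{i\le t}(Y_i-\theta)$. PEDAL sees an initial segment of an ordinary run, so its own bounds still hold.

By Hoeffding's inequality, the probability that all patients are diverted and $Q_n>0$ is at most $e^{-2n\lambda^2}$. If $t$ is the last patient not diverted, then $Q_t\le1-\beta$ and all later patients receive dose 1. At that dose $\mathbb Ee^{8\lambda(Y-\theta)}\le1$. For each $t$, this case with $Q_n>0$ thus has probability at most $e^{-8\lambda(\beta-1)}=\delta/n$. A union bound gives the safety claim.

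Let $F$ count the diverted patients, and let $t'$ be the last of them. Then
$$-\beta<Q_{t'-1}\le\sum_{t\le n}(p_{I_t}-\theta)_+-\lambda(F-1)+\max_{t\le n}\Big|\sum_{i\le t}(Y_i-p_{I_i})\Big| .$$
By Doob's inequality, the last term has expectation at most $\sqrt n$. Hence $\mathbb EF\le1+(V+\sqrt n+\beta)/\lambda$. ∎

**Corollary 2.** The phases use $\lesssim(1/h+L)/\varepsilon^2$ patients in expectation. Apply Markov's inequality, Lemma 3 and Section A. ∎

## E Proof of Theorem 2

We prove the bound for any number of drugs. Theorem 2 is the case $d=1$.

**Proposition 1.** *Let $d\ge1$ and $d'=\max\{d,2\}$. Let $m\le K/2$ and $B$ be positive integers with $BK^{d-1}m\le n/4$, and let $0<\Gamma\le c/\sqrt B$. For every design there is an instance with toxicities in $\{\theta,\theta+\Gamma\}$ on which*
$$U\gtrsim BK^{d-1}m\qquad\text{or}\qquad R\gtrsim BK^{d-1}m^{1-d'} .$$

**Construction.** An instance on a smaller grid extends to a larger grid by capping each coordinate, and this preserves all losses. We may therefore take $K=K'm$ with $K'\ge2$, shrinking $K$ by a factor of at most two.

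Split the grid into cubes of side $m$, indexed by $\{0,\dots,K'-1\}^d$. The *rank* of a cube is the sum of its indices. The $K'^d-1$ cubes of positive rank have $d(K'-1)$ possible ranks. So some positive rank contains at least $K'^{d-1}/d$ cubes. No rank contains more than $K'^{d-1}$.

Let $\mathcal S$ be the union of the cubes of that rank, and let $\sigma=|\mathcal S|$. Then $\sigma\asymp K^{d-1}m$ and $B\sigma\le n/4$. Doses in different cubes of $\mathcal S$ are incomparable.

For $x\in\mathcal S$, let its height $g(x)\in\{1,\dots,dm\}$ be one plus the sum of its coordinates within its cube. All instances share one efficacy curve. It equals $0$ on cubes of lower rank, $g(x)/(dm)$ on $\mathcal S$, and $1$ on cubes of higher rank.

In instance $\nu_0$, toxicity is $\theta$ on cubes of lower rank and $\theta+\Gamma$ elsewhere. For $x\in\mathcal S$, instance $\nu_x$ lowers it to $\theta$ on $D_x=\{y\in\mathcal S:y\le x\}$. All these instances are monotone, and $q^*=g(x)/(dm)$ in $\nu_x$.

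Suppose, for a contradiction, that on all of them
$$U\le B\sigma/4,\qquad R\le R_0:=B\sigma/(128d^2m^{d'}).$$

**Each set $D_x$ must be tested early.** Put
$$A_j(t)=\sum_{i\le t}\big(j/(dm)-q_{I_i}\big)_+ .$$
Let $T_x$ be the time of the $B$-th allocation in $D_x$, and let
$$E_x=\{T_x\le n,\ A_{g(x)}(T_x)\le8R_0\}.$$

Under $\nu_x$, Markov's inequality shows that two things hold together with probability at least $3/4$: at most $n/2$ allocations are unsafe, and $A_{g(x)}(n)\le8R_0$. The second implies that at most $8R_0dm\le n/4$ patients are treated in cubes of lower rank. So at least $n/4\ge B$ patients are treated in $D_x$. Hence $\mathbb P_x(E_x)\ge3/4$, and (2) gives $\mathbb P_0(E_x)\ge1/2$.

**The tests cannot all be afforded.** On every sample path,
$$B\sum_{x\in\mathcal S}\mathbf 1_{E_x}\le\sum_{j=1}^{dm}\ \sum_{t\le n:\,A_j(t)\le8R_0}\#\{x:g(x)=j,\ I_t\in D_x\}.\tag{6}$$
The terms with $x=I_t$ contribute at most the number of allocations in $\mathcal S$. These are unsafe under $\nu_0$, so their expected contribution is at most $B\sigma/4$.

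Every other term has $I_t\in\mathcal S$ and $i=j-g(I_t)\ge1$. The vector $x-I_t$ has entries in $\{0,\dots,m-1\}$ that sum to $i$. There is at most one such vector if $d=1$, and there are at most $(i+1)m^{d-2}$ if $d\ge2$. In both cases the count is at most
$$2i\,m^{d'-2}=2d\,m^{d'-1}\big(A_j(t)-A_j(t-1)\big).$$
For each $j$, these terms sum to at most $16d\,m^{d'-1}R_0$. Taking expectations of (6) under $\nu_0$ gives
$$B\sigma/2\le B\sigma/4+16d^2m^{d'}R_0=3B\sigma/8,$$
a contradiction. ∎

On these instances $V=\Gamma U$. Take $B=\lfloor n/(4K^{d-1}m)\rfloor$ and $\Gamma=c/\sqrt B$. Whenever $m\le K/2$ and $K^{d-1}m\le n/4$, every design has
$$\sup V\gtrsim\sqrt{nK^{d-1}m}\qquad\text{or}\qquad\sup R\gtrsim n/m^{d'}.\tag{7}$$

## F Proofs of Theorems 3 and 4

We need one more counting bound.

**Lemma 4.** *For $j=1,\dots,K$, let $\nu_j$ differ from $\nu_0$ only on a set $D_j\ni j$, with per-patient divergence at most $\kappa$. Let $1\le B\le n/2$ be an integer with $2\kappa B<\log(KB/(6n))$. Then, under some $\nu_j$, the expected number of allocations exceeds $n/16$ outside $D_j$, or exceeds $B/16$ in $D_j\setminus\{j\}$.*

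*Proof.* Suppose not. Let $E_j$ be the event that $D_j$ receives $B$ allocations by time $n$, and that at least $B/2$ of the first $B$ go to dose $j$. Markov's inequality gives $\mathbb P_j(E_j)\ge3/4$. By (2),
$$n\ge\frac B2\sum_j\mathbb P_0(E_j)\ge\frac{KB}6e^{-2\kappa B}>n.\qquad∎$$

**Upper bounds in Theorem 3.** Let $C\sqrt{nL}\le v\le cn$. Choose a power of two $\varepsilon$ within a factor two of a small constant multiple of $v/n$, and set $h=1/(n\varepsilon^2)$. For $C$ large, $n\varepsilon^2\ge L$. Theorem 1 then gives, for every $K$,
$$V\le v,\qquad R\lesssim n^3/v^4+nL/v .$$
This proves the upper bound in (b), where $L\asymp\log K$.

For (a), take $v=C(n^{3/5}+\sqrt{nL})$ and use $\sqrt{n\log n}\lesssim n^{3/5}$. If $v>cn$, use the trivial bound $R+V\le n$. The upper bound for small $K$ is (9) below, applied to all doses with $\zeta=0$.

**Lower bounds in Theorem 3.** Apply (7) with $d=1$ and $m=\lfloor\min\{K,n^{1/5}\}/2\rfloor$. It gives $\sup(R+V)\gtrsim\min\{\sqrt{nK},n^{3/5}\}$. This settles (a) for $K<n^2$.

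For (b), take $m=\lceil C'v^2/n\rceil$, with $C'$ large enough to exclude the first alternative in (7). This $m$ is admissible when $v\le cn$. We obtain $\sup R\gtrsim n^3/v^4$.

It remains to obtain the $\log K$ terms for $K\ge n^2$. Here $\log(KB/(6n))\ge\frac14\log K$ for all $B\ge1$. Let $\nu_0$ have $(p,q)=(\theta+\Gamma,1/2)$ at every dose, and let $\nu_j$ have
$$p_k=\theta+\Gamma\mathbf 1\{k>j\},\qquad q_k=\tfrac12-\Gamma\mathbf 1\{k<j\}.$$
Apply Lemma 4 with $D_j=\{k\le j\}$. If $\Gamma\le c$ and $1\le B\le\min\{n/2,\,c\log K/\Gamma^2\}$, then
$$\sup V>n\Gamma/16\qquad\text{or}\qquad\sup R>B\Gamma/16.\tag{8}$$

For (a), take $B=\lfloor n/2\rfloor$ and $\Gamma$ a small multiple of $\min\{1,\sqrt{\log K/n}\}$. For (b), take $\Gamma=16v/n$ and $B=\lfloor c\log K/\Gamma^2\rfloor$. The range of $v$ makes these admissible, and (8) gives $\sup R\gtrsim n\log K/v$. ∎

**Theorem 4.** By Theorem 3 we may assume $K\ge n^{1/5}$. Put $m=\min\{K,n^{1/3}\}$, $B=\lceil18n/m\rceil$ and $\Gamma=c/\sqrt B$. Then $\log(KB/(6n))>1$.

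Apply Lemma 4 to the toxicity curves above, with $q\equiv1/2$. For the resulting $j$, replace the efficacy curve by $q_k=\mathbf 1\{k\ge j\}$. The allocations of a toxicity-only design keep the same law. So $V\gtrsim\sqrt{nm}$ or $R\gtrsim n/m\ge\sqrt{nm}$. ∎

## G Proof of Theorem 5

**Upper bound.** The parameters satisfy $1/(r\varepsilon^4)\le n$, $L\le n\varepsilon^2$ and $\varepsilon\le\varepsilon_0$.

In line 2, $|\hat q-q_u|\le\eta$ with probability at least $1-1/n$. The complementary event adds at most one to each loss. Otherwise the target $\hat q-\eta$ lies in $[q_u-2\eta,q_u]$. By Lemma 2, the output $a$ satisfies
$$a\le\min\{u,N\},\qquad q_a\ge q^*-5\eta .$$
Line 2 treats $\lesssim L/\eta^2=n/\rho$ patients. Their excess toxicity totals $\lesssim\varepsilon_0n/\rho\le n\varepsilon$. Their lost efficacy totals
$$\lesssim\sum_\omega(2\eta+6\omega)L/\omega^2\lesssim L/\eta\le r .$$

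Apply Lemma 3 to line 1, and to line 3 on the doses $1,\dots,a$. The best safe efficacy among these doses is at least $q^*-5\eta$, which adds at most $5r$ to $R$. Summing over phases,
$$R\lesssim r+L/\varepsilon\lesssim r,\qquad V\lesssim\frac1{r\varepsilon^3}+\frac L\varepsilon+n\varepsilon\lesssim n\varepsilon\asymp(n^3/r)^{1/4}.$$

Only lines 1 and 2 contribute to $W$. Line 1 is empty if $\varepsilon_0=1$. Otherwise $\varepsilon_0\ge\rho\varepsilon/2$, and its expected length is $\lesssim1/(r\varepsilon_0^4)+L/\varepsilon_0^2\lesssim n/\rho$. Hence $W\lesssim n/\rho=n^2L/r^2$.

**Lower bound.** Use (7) with $d=1$ and $m=\lfloor c'\sqrt{n/r}\rfloor\ge1$. For $c'$ small, $\sup R\le r$ excludes the second alternative. So $\sup V\gtrsim(n^3/r)^{1/4}$.

For $W$, let $p\equiv\theta$ and $\Gamma=16r/n$. Let $\nu_0$ have $q\equiv1/2-\Gamma$, and let $\nu_j$ raise $q$ to $1/2$ on $D_j=\{k\ge j\}$. Then $N=j$ in $\nu_j$. Lemma 4 applies with $B=\lfloor c\log K/\Gamma^2\rfloor$. Its first alternative would give $R>r$, so $\sup W>B/16\gtrsim n^2L/r^2$. ∎

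## H Proof of Theorem 6

**The doubly optimistic rule** (Chen et al., 2022). Suppose a set $\mathcal K$ of doses contains one with efficacy at least $q^*$ and toxicity at most $\theta+\zeta$. Try each dose in $\mathcal K$ once. Give a dose tried $i$ times the radius $b_x=\sqrt{\log(2n^2K^d)/i}$. Then always choose the largest $\hat q_x+b_x$ among doses with $\hat p_x-b_x\le\theta+\zeta$, or any dose if there is none.

With probability at least $1-1/n$, all estimates lie within their radii. The chosen dose then loses at most $2b_x$ in efficacy and $\zeta+2b_x$ in toxicity. Summing and applying Cauchy–Schwarz,
$$R+V\lesssim n\zeta+\sqrt{n|\mathcal K|L}.\tag{9}$$
Using the whole grid with $\zeta=0$ gives the bound $\sqrt{nK^dL}$.

**Upper bound.** Fix $1\le m\le K$ and put $\varepsilon=\sqrt{K^{d-1}mL/n}$. Split the grid into cubes of side $m$, truncated at the boundary. The cube with index $\mathbf i$ has lowest corner $m\mathbf i$. Group the cubes into diagonal chains $\mathbf i,\mathbf i+\mathbf 1,\dots$, each starting at an index with a zero coordinate. There are $\lesssim(K/m)^{d-1}$ chains.

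On the lowest corners of each chain, run Search on toxicity with target $\theta+2\varepsilon$ and tolerance $\varepsilon$. If it returns position $k>1$, keep the cube in position $k-1$. This stage treats $\lesssim(K/m)^{d-1}L/\varepsilon^2=n/m^d$ patients. The union $\mathcal K$ of the kept cubes has size $\lesssim K^{d-1}m$.

Consider the idealized run and an optimal safe dose $x^*$. The lowest corner of its cube is safe. In the same chain, the corner in position $k$ is unsafe if it exists. So the cube of $x^*$ has position at most $k-1$. If its position is $k-1$, then $x^*\in\mathcal K$. Otherwise the lowest corner of the kept cube dominates $x^*$ and has toxicity at most $\theta+3\varepsilon$.

In both cases (9) applies with $\zeta=3\varepsilon$, and
$$R+V\lesssim n/m^d+\sqrt{nK^{d-1}mL}.$$

Let $m_*=(n/K^{d-1})^{1/(2d+1)}$. Then $n/m_*^d=\sqrt{nK^{d-1}m_*}$ is the last term of $\Phi$. If $1\le m_*\le K$, take $m=\lceil m_*\rceil$. If $m_*>K$, use the whole grid. If $m_*<1$, use $R+V\le2n$. Each case gives $R+V\lesssim\Phi\sqrt L$.

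**Lower bound.** Suppose $K^{d-1}\le n/4$, and take $m=\max\{1,\lfloor\min\{K,m_*\}/4\rfloor\}$. This is admissible in (7), because $K^{d-1}m_*\le n$. Since $m\le m_*$, we have $n/m^d\ge\sqrt{nK^{d-1}m}$. Both alternatives in (7) therefore give
$$\sup(R+V)\gtrsim\sqrt{nK^{d-1}m}\gtrsim\Phi .$$

If $K^{d-1}>n/4$, pass to the largest subgrid of side $K_1$ with $K_1^{d-1}\le n/4$. Then (7) with $m=1$ gives $\sup(R+V)\gtrsim n\ge\Phi$. ∎
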